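# Quantifying System-Level Protection against Optimal Eavesdroppers in Analytic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that transmits the increments of its state is known to hide its limit $x^*$ from a class of linear eavesdroppers that intercept each message with probability $\gamma$. We determine the protection against *all* eavesdroppers when the joint dynamics are an unknown real-analytic diffeomorphism of $\mathbb R^n$ and the state converges to an exponentially stable equilibrium. Suppose the eavesdropper listens for $T$ rounds and reads messages to $B$ bits. For every $\gamma\in(0,1)$, the minimax mean-square error for $x^*-x_0$ is
$$\exp\big(-\ell^{1+o(1)}\big),\qquad \ell=\min\{T^{1/n},\,B^{1/(n+1)}\},$$
on each sufficiently large member of an increasing family of classes that exhausts these systems. With exact messages, only the first message $x_0$ can therefore give lasting protection. With finite precision, a positive amount survives against every adversary.

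## I. Introduction

In consensus, distributed optimization and federated learning, the valuable secret is often the point to which the agents converge. Maity and Mai [1] showed that transmitting states exposes this point, however rarely the eavesdropper succeeds. They proposed transmitting the innovations $\xi_t=x_{t+1}-x_t$ instead. Their adversary replaces each missed message by a fixed multiple of its previous guess, and its limiting error is tied to the quadratic variation $Q=\sum_t\|\xi_t\|^2$. Better-informed adversaries were left open. It was thus unclear whether the protection belongs to the dynamics or to that particular adversary.

Earlier work restricts either the adversary or the dynamics. The extension to federated learning in [2] again prescribes a linear recursion for the adversary. State-secrecy codes [3], [4] face an optimal adversary, but concern known linear systems driven by noise. For nonlinear maps, linearizing coordinates have been used to study when an orbit meets an analytic set [5], and Noetherianity [6] gives uniqueness statements. Neither gives an error bound. To our knowledge, no rate was known for unknown nonlinear dynamics and an unrestricted adversary.

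*Contributions:* Our main result, Theorem 1, finds the protection of the displacement $x^*-x_0$ for invertible, exponentially convergent analytic dynamics. It is sharp up to a logarithmic factor in the exponent. The best eavesdropper learns about $\min\{T^{1/n},B^{1/(n+1)}\}$ digits, and $\gamma$ affects only the constants. The attack uses no knowledge of the system except its dimension. The matching lower bound already holds for gradient descent. We apply both bounds to the optimization algorithm of [1].

The attack rests on a Turán-type inequality for random sets of integers (Lemma 2). The classical inequality [7] needs a set of positive measure. Its discrete form [8] needs real exponents, or samples that are dense relative to the frequencies, and neither holds here. Our counting argument borrows an idea from work on the minrank of random graphs [9], [10]: describe a sparse low-rank object by a small sparse part of it.

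*Organization:* Section II states the problem, and Section III gives the results. Section IV treats distributed optimization. The longer proofs are in the Appendix.

*Notation:* We write $\bar\gamma=1-\gamma$ and $\Delta g(t)=g(t+1)-g(t)$. For a multi-index $\kappa$, $\lambda^\kappa=\prod_j\lambda_j^{\kappa_j}$. For a polynomial $p$, $\operatorname{ord}p=1+\deg p$, with $\operatorname{ord}0=0$.

## II. Problem Formulation

### A. Agent Dynamic Model and Assumption

Let $s_t\in\mathbb R^n$ collect the states of the agent and of the system it interacts with, including auxiliary variables. We consider
$$s_{t+1}=F(s_t),\qquad x_t=\varphi(s_t)\in\mathbb R^m,\qquad m\le n,$$
where $x_t$ is the agent's state. The triple $(F,\varphi,s_0)$ is an *instance*.

**Assumption 1.** $F$ is a real-analytic diffeomorphism of $\mathbb R^n$, and $\varphi$ is real analytic. The state $s_t$ converges to a point $s^*$, and $DF(s^*)$ has spectral radius less than one.

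We put $x^*=\varphi(s^*)$. Complex eigenvalues, Jordan blocks and resonances are allowed, and $s_0$ need not be near $s^*$.

### B. Eavesdropping Adversaries

The agent sends $\xi_{-1}=x_0$ and then $\xi_t=x_{t+1}-x_t$ for $t\ge0$. Each message is intercepted independently with probability $\gamma\in(0,1)$. Let $S$ be the set of $t\geq0$ for which $\xi_t$ is intercepted.

The adversary reads an intercepted message with an arbitrary error of at most $2^{-B}$ in each coordinate. The case $B=\infty$ means exact reading. These errors do not affect the dynamics. An *estimator* at time $T$ is any measurable, possibly randomized, function of $S\cap[0,T]$ and the corresponding readings.

### C. Protection Against Adversaries

Adding a constant to $\varphi$ changes only the first message. An adversary that misses this message therefore cannot locate $x^*$ in general. That protection is unrelated to the dynamics, and it disappears when $x_0$ is public. We isolate the contribution of the dynamics by considering
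$$d=x^*-x_0,\qquad e_T=\hat d_T-d,$$
where $\hat d_T$ is the adversary's estimate.

A worst-case error is finite only over a bounded class of instances. We use the following bound, in which
$$\Omega_M=\{\omega\in\mathbb C:\operatorname{Re}\omega>M\}\cup\{\omega:\operatorname{dist}(\omega,[0,\infty))<1/M\}.$$

**Definition 1.** Let $M$ be a positive integer. A real sequence $g$ with $\sup_{t\ge0}|g(t)|\le M$ belongs to $\mathcal G(n,M)$ if there are polynomials $p_z$, indexed by $0<|z|\le e^{-1/M}$ and with $p_{\bar z}=\overline{p_z}$, such that for all $K\ge1$:

- **(G1)** $\displaystyle\sum_{e^{-K}\le|z|\le e^{1-K}}\operatorname{ord}p_z\le MK^{n-1}$.
- **(G2)** $\displaystyle\Big|g(t)-\sum_{|z|\ge e^{-K}}p_z(t)z^t\Big|\le Me^{-Kt/2}$ for $t\ge M$.
- **(G3)** $\sum_z|p_z(0)||z|^M\le M$, and $G(\omega)=\sum_zp_z(0)|z|^\omega$ continues analytically to $\Omega_M$, with $|G|\le M$ and $G(0)=g(0)$.

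An instance satisfying Assumption 1 has *size at most $M$* if every coordinate of $x_t-x^*$ belongs to $\mathcal G(n,M)$.

Conditions (G1) and (G2) describe the late trajectory by modes $z^t$, and (G3) ties these modes to time zero. The classes increase with $M$, and the difference of two members of $\mathcal G(n,M)$ lies in $\mathcal G(n,2M)$. The definition excludes no instance.

**Lemma 1.** *Every instance satisfying Assumption 1 has finite size.*

*Proof.* See Appendix A. ∎

**Definition 2.** The *protection* is
$$\epsilon_{n,M}(T,B)=\inf_{\hat d_T}\ \sup\ \mathbb E\|e_T\|^2,$$
where the supremum is over instances of size at most $M$ and over admissible reading errors.

**Problem Statement:** Determine how $\epsilon_{n,M}(T,B)$ behaves as $T$ and $B$ grow.

## III. System-Level Protection Analysis

### A. Exact Messages over an Infinite Horizon

We first explain why regularity matters. Let $\mathcal C$ be a Denjoy–Carleman class that is defined by a logarithmically convex sequence and is closed under differentiation, as in [6]. It is *quasianalytic* if its functions are locally determined by their Taylor series. The real-analytic functions are the main example.

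**Proposition 1.**

(i) *Let $\mathcal C$ be quasianalytic. Almost surely, the following holds for all pairs of bounded orbits $(s_t),(\tilde s_t)$ of $\mathcal C$-diffeomorphisms of Euclidean spaces, and all message maps $\psi,\tilde\psi$ of class $\mathcal C$. If $\psi(s_t)=\tilde\psi(\tilde s_t)$ for $t\in S$, then this holds for all $t\ge0$.*

(ii) *If $\mathcal C$ is not quasianalytic, there are two gradient descents on strongly convex costs in $\mathcal C$ that have different limits but send the same messages except $\xi_0$.*

*Proof.* (i) The class is closed under composition and inversion. Also, every decreasing sequence of zero sets of $\mathcal C$-maps stabilizes on each compact set [6, Theorems 4.7, 4.10 and 6.1]. Let $F_\times$ be the product of the two diffeomorphisms and let $u=\psi-\tilde\psi$. The sets
$$\{u\circ F_\times^j=0\text{ for all }|j|\le N\}$$
stabilize on the closure of the joint orbit, say at $N=N_0$. Almost surely $S$ contains runs of every length. At the midpoint of a run of length $2N_0+1$, the orbit lies in all of these sets. Hence $u$ vanishes on the whole orbit.

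(ii) By [11, Ch. 19], there is $h\in\mathcal C$ supported in $(3/4,5/4)$ with $h'(1)\ne0$ and $|h''|\le1/4$. Under unit-step gradient descent on $y^2/4$ and on $y^2/4+h$, the point $1/2$ has the same forward orbit but different preimages. Start at these preimages, and translate one cost so that the starting points coincide. ∎

Part (i) is a direct consequence of [6]. It says nothing about the time or precision that an attack needs.

### B. Finite Horizon and Finite Precision

**Theorem 1.** *Let $\gamma\in(0,1)$, $1\le m\le n$ and*
$$\ell=\min\{T^{1/n},B^{1/(n+1)}\}.$$

(i) *There is an estimator, depending only on $n$ and $B$, with the following property. For each $M$ there are $c,\ell_0>0$, depending on $n,M,\gamma$, such that*
$$\mathbb E\|e_T\|^2\le\exp\Big(-\frac{c\,\ell}{(\log\ell)^{3/n}}\Big)$$
*for all $\ell\ge\ell_0$, all instances of size at most $M$, and all admissible reading errors.*

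(ii) *There are $M_0,C,\ell_1$, depending only on $n$, such that whenever $\ell\ge\ell_1$ there are two instances of size at most $M_0$, with admissible reading errors, for which every estimator has*
$$\mathbb E\|e_T\|^2\ge\bar\gamma\,e^{-C\ell}$$
*on at least one of them. Both are gradient descents on strongly convex analytic costs, started at the same point.*

*Consequently, for each $M\ge M_0$,*
$$\log\frac1{\epsilon_{n,M}(T,B)}=\ell^{1+o(1)}\qquad\text{as }\ell\to\infty.$$

*Proof.* See Appendices B–E. ∎

**Remark 1.** The exponents have a simple interpretation. To get $K$ digits, the adversary must resolve all modes of modulus at least $e^{-K}$. These are products of $n$ eigenvalues, so there are about $K^n$ of them, and about $K^n$ messages are needed. By that time the fastest of these modes has shrunk to $e^{-K^{n+1}}$, which sets the precision.

*1) The case $B=\infty$.* This is the setting of [1]. Let $\mu\in\{0,1\}$ indicate whether the first message was intercepted.

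**Corollary 1.** *Under Assumption 1, with exact messages, the estimate $\hat x_T=\mu x_0+\hat d_T$ satisfies*
$$\lim_{T\to\infty}\mathbb E\|\hat x_T-x_T\|^2=\bar\gamma\|x_0\|^2.$$
*If $x_0$ is public, the estimate $x_0+\hat d_T$ has limiting error zero.*

*Proof.* We have $\hat x_T-x_T=-(1-\mu)x_0+e_T+(x^*-x_T)$. Apply Lemma 1 and Theorem 1(i). For public $x_0$, the first term is absent. ∎

For example, let $x_0=0$. The adversary of [1] that replaces missed messages by zero has limiting error $\bar\gamma^2\|d\|^2+\gamma\bar\gamma Q$. Ours has limiting error zero, whatever the value of $Q$.

*2) The case $B<\infty$.* As $T\to\infty$, the protection stays at $\exp(-B^{1/(n+1)+o(1)})$, where $o(1)$ refers to $B\to\infty$. A receiver that reads every message to the same precision obtains order $B$ digits of $d$. Random erasures thus reduce the eavesdropper to roughly the $(n+1)$-st root of that number, even when $\gamma$ is close to one.

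**Remark 2.** Invertibility cannot simply be dropped: if $F$ is constant, all increments after $\xi_0$ vanish. Also, our estimator solves a nonconvex feasibility problem, and we make no claim about its computational cost.

## IV. Application to Distributed Optimization

Consider $\nu$ nodes that minimize $\sum_if_i$ over $\mathbb R^m$. Let $W$ be a symmetric doubly stochastic weight matrix of a connected graph, and let $\tilde W=(I+W)/2$. Write $\mathbf x$ and $\nabla f(\mathbf x)$ for the stacked states and local gradients.

The DICO algorithm simulated in [1] is EXTRA [12] with innovation sharing. With the standard initialization, it can be written as
$$\mathbf x_{t+1}=W\mathbf x_t-\alpha\nabla f(\mathbf x_t)-\mathbf q_t,\qquad \mathbf q_{t+1}=\mathbf q_t+\tfrac12(I-W)\mathbf x_t,\qquad \mathbf q_0=0.\tag{1}$$

**Corollary 2.** *Let the $f_i$ be real analytic and strongly convex, with $\nabla^2f_i\preceq L_fI$.*

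(i) *If $\alpha L_f<\lambda_{\min}(\tilde W)$, then (1) satisfies Assumption 1 with $n=(2\nu-1)m$. If $\alpha L_f<\lambda_{\min}(W)$, the distributed gradient method $\mathbf x_{t+1}=W\mathbf x_t-\alpha\nabla f(\mathbf x_t)$ satisfies it with $n=\nu m$. In both cases Theorem 1(i) and Corollary 1 apply at every node.*

(ii) *For each such $W$ and $\alpha$, the lower bound of Theorem 1(ii) holds for these algorithms, over costs satisfying the respective condition in (i). Here $m$ replaces $n$, and the constants depend on $m$ and $W$.*

*Proof.* (i) Take the state space $\{(\mathbf x,\mathbf q):\sum_iq_i=0\}$. We have
$$\mathbf x_{t+1}+\mathbf q_{t+1}=\tilde W\mathbf x_t-\alpha\nabla f(\mathbf x_t).$$
The right side is the gradient of a strongly convex analytic function. So (1) can be solved analytically for $\mathbf x_t$ and then for $\mathbf q_t$. EXTRA converges whenever $\alpha L_f<2\lambda_{\min}(\tilde W)$ [12].

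Let $(\mathbf x,\mathbf q)$ be an eigenvector of the Jacobian at the limit, with eigenvalue $z$, and let $H$ be the stacked Hessian there. Then $\mathbf x\ne0$, and we take $\|\mathbf x\|=1$. If $z=1$, then $\mathbf x$ is a consensus vector and $\mathbf q=-\alpha H\mathbf x$, which contradicts $\sum_iq_i=0$.

With $w=\langle W\mathbf x,\mathbf x\rangle$ and $a=\alpha\langle H\mathbf x,\mathbf x\rangle$, the eigenvalue equations give
$$z^2-(1+w-a)z+\tfrac12(1+w)-a=0.$$
The roots have positive sum and product in $(0,1)$, and the polynomial is nonnegative at $1$. Since $z\neq1$, it follows that $|z|<1$.

For the gradient method, the Jacobian is everywhere symmetric with spectrum in a fixed compact subset of $(0,1)$, which gives Assumption 1.

(ii) With identical costs and initial states, both algorithms run gradient descent at every node. Use the costs of Appendix E in dimension $m$, divided by $\alpha$. They satisfy $\alpha L_f\le2\theta$, and $\theta$ may be taken small. ∎

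The regularized logistic costs used in [1] are analytic and strongly convex with bounded Hessians. They are therefore covered whenever the step size meets the condition above.

## V. Conclusion

For invertible, exponentially convergent analytic dynamics, we found the exponents that govern what innovation sharing reveals to an optimal eavesdropper. Apart from the first message, the lasting protection is governed by dimension and precision, and the term involving quadratic variation can be removed by the adversary.

Two gaps remain. One is the logarithmic factor in Theorem 1. The other concerns networks with separable costs, where the attack in Corollary 2 uses the joint dimension but the lower bound uses only $m$.

## References

[1] D. Maity and V. S. Mai, "Ensuring system-level protection against eavesdropping adversaries in distributed dynamical systems," arXiv:2409.09539.

[2] D. Maity and K. Chakrabarti, "On model protection in federated learning against eavesdropping attacks," arXiv:2504.02114.

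[3] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," arXiv:1709.04530.

[4] A. Tsiamis, K. Gatsis, and G. J. Pappas, "An information matrix approach for state secrecy," arXiv:1809.07312.

[5] T. Scanlon, "A Euclidean Skolem–Mahler–Lech–Chabauty method," arXiv:1010.0482.

[6] E. Bierstone and P. D. Milman, "Resolution of singularities in Denjoy–Carleman classes," *Selecta Math.*, vol. 10, 2004; arXiv:math/0108204.

[7] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[8] O. Friedland and Y. Yomdin, "An observation on the Turán–Nazarov inequality," arXiv:1107.0039.

[9] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, "The minrank of random graphs over arbitrary fields," *Israel J. Math.*, vol. 235, 2020.

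[11] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[12] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, 2015.

[13] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer, 1988, Ch. 5.

[14] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[15] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

## VI. Appendix

### A. Proof of Lemma 1

We use the Poincaré–Dulac theorem [13]. Near a fixed point whose eigenvalues satisfy $0<|\lambda_j|<1$, an analytic map $F$ is conjugate to a polynomial map $P=H\circ F\circ H^{-1}$. Here $H$ is a local analytic diffeomorphism with $H(s^*)=0$, and $P$ commutes with the semisimple part $\Lambda$ of $DP(0)$. For real $F$ the homological equations are real, so $H$ and $P$ can be taken real.

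Use complex linear coordinates $y$ in which $\Lambda=\operatorname{diag}(\lambda_j)$. The polynomials $u$ with $u\circ\Lambda=zu$ form the finite-dimensional space
$$V_z=\operatorname{span}\{y^\kappa:\lambda^\kappa=z\}.$$
Composition with $P$ preserves $V_z$. It acts there as $z$ times a unipotent operator, because the linear part of $P$ does so and the other terms raise the degree. Hence, for $u\in V_z$, the sequence $u(P^ty)$ is $z^t$ times a polynomial in $t$ of degree less than $\dim V_z$.

Applying these facts to the coordinate functions shows that $P$ has a polynomial inverse and that $P^t\to0$ locally uniformly. The formula $\psi=F^{-t}\circ H^{-1}\circ P^t$, with $t$ large, therefore extends $H^{-1}$ analytically to all of $\mathbb R^n$, and $\psi\circ P=F\circ\psi$. For large $t$, the point $\eta=P^{-t}(H(s_t))$ satisfies $\psi(\eta)=s_0$.

Each coordinate of $x_t-x^*$ is thus $g(t)=\Phi(P^t\eta)$, where $\Phi$ is real analytic on $\mathbb R^n$ and $\Phi(0)=0$. Let $\Phi_z\in V_z$ collect the corresponding terms of its Taylor series, and define $p_z$ by
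$$p_z(t)z^t=\Phi_z(P^t\eta).$$

There are $O(K^{n-1})$ multi-indices with $e^{-K}\le|\lambda^\kappa|\le e^{1-K}$. This gives (G1).

The Taylor coefficients of $\Phi$ are bounded by $Cr^{-|\kappa|}$ for some $r>0$. For large $t$ we have $|(P^t\eta)_j|\le(r/2)|\lambda_j|^{t/2}$. The terms with $|\lambda^\kappa|<e^{-K}$ then sum to at most $C2^ne^{-Kt/2}$. This gives (G2).

Finally, let $|\Lambda|^\omega=\operatorname{diag}(|\lambda_j|^\omega)$, which is a real operator for real $\omega$. The function $G(\omega)=\Phi(|\Lambda|^\omega\eta)$ is analytic near the real axis, and $G(0)=g(0)$. For large $\operatorname{Re}\omega$ it is given by the absolutely convergent series $\sum_z\Phi_z(\eta)|z|^\omega$. This gives (G3) for large $M$. ∎

### B. Exponential Polynomials on Random Sets

Consider a finite sum $p(t)=\sum_zp_z(t)z^t$ on $\mathbb Z$. Its *roots* are the $z$ with $p_z\ne0$, and its *order* is $\sum_z\operatorname{ord}p_z$. It has *type* $(N,R)$ if it is real, has order at most $N$, and has all roots in $1/R\le|z|\le R$. We write $\|p\|_t=\max_{0\le\tau<N}|p(t+\tau)|$.

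A sequence of type $(N,R)$ obeys a real recurrence of order $N$ whose $j$-th coefficient is at most $(NR)^j$ in modulus. With $\beta=2NR$, the sequence $\beta^{-t}p(t)$ therefore obeys a recurrence whose coefficients have absolute sum at most one. Time reversal preserves the type, so
$$|p(t+\tau)|\le(2NR)^{|\tau|+N}\|p\|_t\qquad(t,\tau\in\mathbb Z).\tag{2}$$

The transform $\Psi_p(z)=\sum_{\tau\ge0}p(\tau)z^{-\tau-1}$ is rational, with the characteristic polynomial as denominator. For $\tau\ge0$, the residue of $z^\tau\Psi_p(z)$ at a root $\zeta$ is $p_\zeta(\tau)\zeta^\tau$.

Suppose the order is at most $N$ and the roots lie in $|z|\le R$, where $R\ge1$. On that disc the numerator is at most $N(2R)^N\|p\|_0$. At points of the disc whose distance from the roots is at least $\sigma\le1$, this gives
$$|\Psi_p(z)|\le(4R/\sigma)^N\|p\|_0.\tag{3}$$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $I$ be an interval of $L\ge2$ nonnegative integers, with $\gamma L\ge C_0N\log L$. Outside an event of probability at most $e^{-5}$, determined by $S\cap I$, we have*
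$$\max_I|p|\le(2NR)^{C_0L\log L}\max_{S\cap I}|p|$$
*simultaneously for all $R\ge1$ and all $p$ of type $(N,R)$.*

*Proof.* By taking $C_0$ large we may assume $L\ge4N$.

*Step 1: stable extrapolation.* A *window* is a set of $2N$ consecutive points of $I$. Suppose a real vector $v$ on a window differs from $p$ by at most $1$ at each point. We construct from $v$ and $\beta=2NR$ a sequence $\tilde p$ such that
$$\max_I|\tilde p-p|\le(8N\beta)^L.\tag{4}$$

Translate the window to $\{0,\dots,2N-1\}$, and put $u_t=\beta^{-t}p(t)$ and $v'_t=\beta^{-t}v_t$. Let $\tilde b\in\mathbb R^N$ minimize
$$\sum_{t=N}^{2N-1}\Big(v'_t-\sum_{j=1}^Nb_jv'_{t-j}\Big)^2+\|b\|^2.$$
The true recurrence of $u$ gives a value of at most $4N+1$. Hence $\|\tilde b\|_1\le3N$, and every residual is at most $3N$.

Let $\tilde u_t=v'_t$ for $0\le t<N$, and continue $\tilde u$ by the recurrence $\tilde b$. Within the window, each step multiplies $1+\max_{i\le t}|\tilde u_i-v'_i|$ by at most $4N$. So $|\tilde u-u|\le(4N)^N$ on the window.

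The difference $\tilde u-u$ obeys the product of the two recurrences. This has order $2N$, and its coefficients have absolute sum at most $8N$. Thus $|\tilde u_t-u_t|\le(8N)^L$ for $0\le t<L$. Set $\tilde p(t)=\beta^t\tilde u_t$ for $t\geq0$. To the left of the window, use the same construction with time reversed. This proves (4).

*Step 2: counting.* For $1\le w\le2N$, let $\mathcal F_w$ be the family of sets
$$\{t\in I:|\tilde p(t)|>h\}.$$
Here the window and $\beta,h>0$ are arbitrary, and $v$ is any vector with $w$ nonzero entries.

Fix the window and the $w$ positions. By Cramer's rule, each $\tilde p(t)$ is a rational function of degree $O(L^3)$ in $\beta$ and the $w$ values, with nonvanishing denominator. The set is therefore determined by the signs of $L$ polynomials of degree $O(L^3)$ in $w+2$ variables.

A family of $L$ real polynomials of degree at most $D$ in $k\le L$ variables has at most $(CDL/k)^k$ sign patterns, zeros included [14], [15]. Counting also the windows and positions, we get $|\mathcal F_w|\le L^{C_1w}$ with $C_1$ absolute.

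The probability that, for some $w$, the set $S$ misses a member of $\mathcal F_w$ with at least $wL/(8N)$ points is at most
$$\sum_{w\ge1}L^{C_1w}e^{-\gamma wL/(8N)}\le e^{-5}$$
for large $C_0$. We exclude this event.

*Step 3: halving.* Fix $\varepsilon>\max_{S\cap I}|p|$, and put
$$\Gamma=3(8N\beta)^L,\qquad X_j=\{t\in I:|p(t)|>\varepsilon\Gamma^j\}\quad(j\ge0).$$
We claim that $|X_{j+1}|\le|X_j|/2$. Rescale $p$ and $\varepsilon$ so that $\varepsilon\Gamma^j=1$.

Since $I$ contains at least $L/(4N)$ disjoint windows, one of them contains $w\le4N|X_j|/L$ points of $X_j$. Let $v$ equal $p$ at these points and zero elsewhere in the window. By (4), the set $\tilde X=\{t\in I:|\tilde p(t)|>2\Gamma/3\}$ satisfies
$$X_{j+1}\subseteq\tilde X\subseteq X_j.$$
If $w=0$, then $\tilde p=0$ and $\tilde X$ is empty. Otherwise $\tilde X\in\mathcal F_w$ misses $S$, so $|\tilde X|<wL/(8N)\le|X_j|/2$. This proves the claim.

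Thus $X_j$ is empty for $j>\log_2L$. Since $\Gamma\le(2NR)^{6L}$, the lemma follows. ∎

### C. A Stability Estimate

**Lemma 3.** *Given $n,M,\gamma$, there are $C,c>0$ with the following property. For each integer $K\ge C$ there are an integer $t_0\le CK^n\log^3K$ and an event of probability at least $1-e^{-K}$. On this event, every $g\in\mathcal G(n,M)$ with*
$$|\Delta g(t)|\le3e^{-Kt_0/2}\qquad(t\in S\cap[t_0,6t_0])$$
*satisfies $|g(0)|\le Ce^{-cK}$.*

*Proof.* Constants depend only on $n,M,\gamma$, and $K$ is large throughout. Put
$$p(t)=\sum_{|z|\ge e^{-K}}p_z(t)z^t,\qquad q=\Delta p,\qquad R=K^n.$$

*Step 1: bands.* For $0\le j\le K+1$, choose $r_j\in(R^{-j},2R^{-j})$ at distance at least $R^{-j-1}$ from the modulus of every root of $p$. This is possible because, by (G1), only $O(K^{n-1})=o(R)$ roots can interfere.

Let $p^j$ be the part of $p$ with roots in $r_{j+1}<|z|<r_j$, and let $q^j=\Delta p^j$. Then $q=\sum_{j=0}^Kq^j$. By (G1), there is $N=O(K^{n-1}\log K)$ that bounds the total order of any 25 consecutive bands. We have $2N\le R$, and $R^{jt}q^j(t)$ has type $(N,R)$.

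Define
$$E_j(t)=\max_{0\le\tau<N}R^{j\tau}|q^j(t+\tau)|,\qquad l_j(t)=\log_RE_j(t).$$
We discard bands that vanish identically. If all of them vanish, go directly to Step 5. By (2),
$$R^{j\tau}|q^j(t+\tau)|\le R^{2(|\tau|+N)}E_j(t).\tag{5}$$
Using (5) in both time directions gives
$$|l_j(t+\tau)-l_j(t)+j\tau|\le3|\tau|\qquad(|\tau|\ge4N).\tag{6}$$

*Step 2: the event.* Choose $L=O(N\log K)$ with $\gamma L\ge C_0N\log L$. Let $L_1=\lceil C'L\log K\rceil$, where the large constant $C'$ is fixed in Step 4. Set
$$t_0=KL_1,\qquad t_i=t_0+iL_1\quad(0\le i\le4K+1).$$
The intervals $I_i=[t_i,t_i+L)$, $1\le i\le4K$, are disjoint and lie in $[t_0,6t_0]$.

Our event is that the exceptional event of Lemma 2 occurs for fewer than $2K$ of these intervals. By independence, its complement has probability at most $2^{4K}e^{-10K}\le e^{-K}$. The event does not depend on $g$.

*Step 3: a time at which few bands matter.* Let $j(i)$ maximize $l_j(t_i)$ over $j$. By (6),
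$$j(i')\le j(i)+6\qquad\text{for all }i'>i.$$
Say that a *drop* occurs at $i$ if $j(i+1)<j(i)-6$. After a drop at $i$, all later values of $j(\cdot)$ are smaller than $j(i)$. There are thus at most $K$ drops.

At least $2K$ indices $i\in[1,4K]$ therefore have no drop at $i-1$ or $i$. For one of them, the conclusion of Lemma 2 holds on $I_i$. Fix it, and write $t=t_i$, $j_*=j(i)$ and $E=E_{j_*}(t)$.

For $j<j_*$, two applications of (6) and the bound $j(i+1)\ge j_*-6$ give
$$l_j(t)\le l_{j(i+1)}(t+L_1)+(j+3)L_1\le l_{j_*}(t)-(j_*-j-12)L_1.$$
For $j>j_*$, argue in the same way through $t-L_1$, using $j(i-1)\le j_*+6$. Together these yield
$$E_j(t)\le R^{-(|j-j_*|-12)L_1}E.\tag{7}$$

*Step 4: all bands are small at that time.* The sequence
$$u(\tau)=R^{j_*\tau}\sum_{|j-j_*|\le12}q^j(t+\tau)$$
has type $(N,R^{13})$. Its band $j_*$ is obtained by integrating $z^\tau\Psi_u(z)$ over the circles of radii $R^{j_*}r_{j_*}$ and $R^{j_*}r_{j_*+1}$. These circles have radius less than $2$ and lie at distance at least $R^{-2}$ from the roots. So (3) and Lemma 2 give
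$$E\le R^{17N}\|u\|_0\le R^{C_2L\log K}\max_{t+\tau\in S\cap I_i}|u(\tau)|,\tag{8}$$
where $C_2$ does not depend on $C'$. We choose $C'\geq4C_2$, large enough that also $L_1\ge34L$.

Let $0\le\tau<L$. By (5) and (7), a band with $k=|j-j_*|\ge13$ satisfies
$$R^{j_*\tau}|q^j(t+\tau)|\le R^{(k+4)L-(k-12)L_1}E\le R^{-(k-12)L_1/2}E.$$
These bands sum to at most $4R^{-L_1/2}E$. On $S\cap I_i$, the hypothesis and (G2) give $|q|\le(3+2M)e^{-Kt_0/2}$. Substituting into (8),
$$E\le R^{L_1/4}\Big(R^{KL}(3+2M)e^{-Kt_0/2}+4R^{-L_1/2}E\Big).$$
The last term can be absorbed on the left, and $R^{L_1/4+KL}\le R^{t_0}=e^{o(Kt_0)}$. Hence $E_j(t)\le E\le e^{-Kt_0/3}$ for all $j$.

*Step 5: returning to time zero.* Call band $j$ *slow* if $R^{j+3}\le e^{K/24}$. Since $t\le6t_0$, (6) gives
$$\|q^j\|_0\le E_j(0)\le e^{-Kt_0/12}$$
for every slow band. Roots in slow bands have modulus at least $e^{-K/24}$. Every other $z$ with $p_z\ne0$ has modulus at most $e^{-K/25}$.

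Nearby roots can have large coefficients that cancel, so we group them. In a slow band, take the union of the open discs of radius $e^{-K}$ about its roots. Let $\mathcal D$ be a connected component. It has diameter at most $2Ne^{-K}$, lies in the unit disc, and stays a fixed distance from $1$.

Since $\Psi_{q^j}=(z-1)\Psi_{p^j}-p^j(0)$, (3) gives
$$\Big|\sum_{z\in\mathcal D}p_z(0)\Big|=\Big|\frac1{2\pi i}\int_{\partial\mathcal D}\frac{\Psi_{q^j}(z)}{z-1}\,dz\Big|\le CN(4e^K)^Ne^{-Kt_0/12}\le e^{-K}.\tag{9}$$
The sum is over the roots of that band. The last inequality holds because $t_0/N\to\infty$.

Now let $|\omega-(M+2)|\le1$. Two roots $z,z'$ in one component satisfy
$$\big||z|^\omega-|z'|^\omega\big|\le CNe^{-K}|z|^M.$$
In the series for $G(\omega)$, replace the moduli within each component by one of them. By (G3), this changes the sum by at most $CNe^{-K}$. By (9), the components then contribute at most $(K+1)Ne^{-K}$. By (G3) again, the remaining terms contribute at most $Me^{-K/25}$.

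Thus $|G|\le Ce^{-K/25}$ on a fixed disc in the connected domain $\Omega_M$, while $|G|\le M$ on all of $\Omega_M$. Hadamard's three-circles theorem, applied along a fixed chain of discs, gives $|g(0)|=|G(0)|\le Ce^{-cK}$. ∎

### D. Proof of Theorem 1(i)

The adversary treats the coordinates separately. Let $g$ be a coordinate of $x_t-x^*$. The messages are $\Delta g(t)$, and the target is $-g(0)$.

Let $\mathcal A_{M'}$ be the closure of the bounded set
$$\{(\hat g(0),\Delta\hat g(0),\dots,\Delta\hat g(T)):\hat g\in\mathcal G(n,M')\}.$$
The adversary takes the least $M'$ for which some point of $\mathcal A_{M'}$ matches all readings to within $2^{-B}$. It outputs minus the largest first coordinate of such a point, or zero if there is no such $M'$. Compactness makes this rule measurable. The rule uses neither $M$ nor $\gamma$.

If the instance has size at most $M$, then $M'\le M$, so the error is always at most $2M$.

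Apply Lemma 3 with $2M$ and $K=\lfloor c_1\ell/(\log\ell)^{3/n}\rfloor$. For small $c_1>0$ we have $6t_0\le T$ and $Kt_0\le B$, so $2^{-B}\le e^{-Kt_0/2}$. The selected point is a limit of points arising from sequences $\hat g\in\mathcal G(n,M)$. For those close enough to the limit, $g-\hat g\in\mathcal G(n,2M)$ satisfies the hypothesis of Lemma 3. On the event of that lemma, the error is therefore at most $Ce^{-cK}$.

Summing over coordinates,
$$\mathbb E\|e_T\|^2\le m\big(C^2e^{-2cK}+4M^2e^{-K}\big),$$
which proves the claim. ∎

### E. Proof of Theorem 1(ii)

Fix $\theta\in(0,1]$. The theorem uses $\theta=1$, and Corollary 2 uses small $\theta$. Constants depend on $n$ and $\theta$, and $o(1)$ refers to $k\to\infty$. Let
$$k=\lceil\ell/\theta\rceil,\qquad N=k^n,\qquad D=k^{n-1}.$$
Set $a_1=\theta$ and $a_i=\theta(1+k^{1-i})$ for $2\le i\le n$, and put $\Lambda=\operatorname{diag}(e^{-a_i})$. The orbit $y_t=\Lambda^t(1,\dots,1)^{\mathsf T}$ is unit-step gradient descent on $f(y)=\frac12y^{\mathsf T}(I-\Lambda)y$. Superscripts will denote coordinates.

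*Step 1: a polynomial of degree $O(k)$ that vanishes at $k^n$ iterates.* Put $w_t=e^{-\theta t/D}$ and, for $t\geq1$, $b_t=\lceil2D\log(t+1)/(\theta t)\rceil$. Define
$$\Theta(w)=\prod_{t=1}^N\frac{w^{b_t}-w_t^{b_t}}{1-w_t^{b_t}}.$$
Since $w_t^{b_t}\le(t+1)^{-2}$, its coefficients have absolute sum at most
$$\prod_{j\ge2}\frac{1+j^{-2}}{1-j^{-2}}=\frac{\sinh\pi}{\pi}<4.$$
Its degree is at most $N+O(D\log^2N)$, which is at most $2N$ for large $k$.

We now use a Kronecker substitution. Write each exponent $j\le2N$ as $j=\sum_{i=1}^nj_ik^{n-i}$, with $0\le j_1\le2k$ and $0\le j_i<k$ for $i\ge2$. Replace $w^j$ by the monomial
$$(y^{(1)})^{\,nk+j_1-\sum_{i\ge2}j_i}\prod_{i\ge2}(y^{(i)})^{j_i}.$$
At $y_t$ this monomial equals $e^{-\theta nkt}w_t^j$. We obtain a polynomial $\Pi$ whose monomials have degrees in $[nk,3nk]$ and whose coefficients have absolute sum at most $4$. It satisfies
$$\Pi(y_0)=1,\qquad\Pi(y_t)=0\quad(1\le t\le N),\qquad|\Pi(y_t)|\le4e^{-\theta kt}\quad(t\geq0).\tag{10}$$

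*Step 2: the second cost.* Define
$$h(y)=e^{-Ak}\,(y^{(1)}-1)\,\Pi(y)^2\exp\Big(-k\sum_i(y^{(i)})^2\Big).$$
On the complex tube $\|\operatorname{Im}y\|_\infty<4$,
$$|h(y)|\le16e^{-Ak}(5+\|\operatorname{Re}y\|)^{6nk+1}e^{16nk-k\|\operatorname{Re}y\|^2}\le e^{-k}$$
for a suitable $A=A(n)$.

The gradient map of $f+h$ is $\tilde F(y)=\Lambda y-\nabla h(y)$. By Cauchy's estimates, its Jacobian on $\mathbb R^n$ is symmetric with spectrum in $[e^{-2\theta},e^{-0.9\theta}]$ for large $k$. So $f+h$ is strongly convex, and $\tilde F$ is an analytic diffeomorphism that contracts to $0$.

Let $(\tilde y_t)$ be the orbit of $\tilde y_0=\tilde F^{-1}(y_1)$. We have
$$\tilde F(\tilde y_0)-\tilde F(y_0)=\nabla h(y_0)=e^{-(A+n)k}(1,0,\dots,0)^{\mathsf T}.$$
The left side is $J(\tilde y_0-y_0)$, where the averaged Jacobian satisfies $e^{-2\theta}I\preceq J\preceq I$. Hence $\tilde y_0=y_0+o(1)$ and
$$\tilde y_0^{(1)}-y_0^{(1)}\ge e^{-(A+n)k}.\tag{11}$$

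By (10), $\nabla h(y_t)=0$ for $1\le t\le N$, so $\tilde y_t=y_t$ for $1\le t\le N+1$. For $t>N$,
$$\|\nabla h(y_t)\|\le Cke^{-Ak}|\Pi(y_t)|=o(e^{-\theta kN}).$$
Contraction then gives $\|\tilde y_t-y_t\|\le\frac12e^{-\theta kN}$ for all $t\ge1$.

*Step 3: the two instances cannot be distinguished.* Translate the second instance so that it also starts at $y_0$. In both, let $\varphi$ select the first $m$ coordinates. Their increments agree for $1\le t\le N$ and differ by at most $e^{-\theta k^{n+1}}$ afterwards.

By the choice of $k$, either $N\ge T$ or $\theta k^{n+1}\ge B$. In either case, admissible reading errors make the two records identical whenever $0\notin S$. This event has probability $\bar\gamma$. By (11), every estimator has mean-square error at least $\frac14\bar\gamma e^{-2(A+n)k}$ on one of the two instances.

*Step 4: the size is bounded.* On the complex polydisc of radius $3$, the Schwarz lemma gives $\|\nabla h(y)\|_\infty\le o(1)\|y\|_\infty^2$. Hence $\|\tilde F(y)\|_\infty\le e^{-0.9\theta}\|y\|_\infty$ there. Also $\|\Lambda^{-1}\|\le e^{1.5\theta}$. Consecutive terms of the sequence $\Lambda^{-t}\tilde F^t$ therefore differ by at most $o(1)e^{-0.3\theta t}$.

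The limit $H$ satisfies $H\circ\tilde F=\Lambda H$ and $H=\mathrm{id}+o(1)$ on that polydisc. For large $k$, its inverse is holomorphic and bounded by $3$ on the polydisc of radius $2$, and $\|H(\tilde y_0)\|_\infty\le3/2$. Each coordinate of $\tilde y_t=H^{-1}(\Lambda^tH(\tilde y_0))$ is consequently of the form
$$\sum_{\kappa\ne0}c_\kappa e^{-t\langle\kappa,a\rangle},\qquad|c_\kappa|\le3(3/4)^{|\kappa|}.$$
The same holds for $y_t$.

Since $\theta\le a_i\le3\theta/2$, these series converge with a uniform bound for complex $t$ with $\operatorname{Re}t\ge-1/10$. Conditions (G1)–(G3) follow, with a constant $M_0$ that depends only on $n$ and $\theta$. ∎
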